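# When Does a Smoothness Penalty Disentangle? A Threshold for Wasserstein Autoencoders on Bi-Lipschitz Gaussian-Process Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data cannot distinguish the true factors of variation from infinitely many entangled reparametrizations, so the choice among them falls to an inductive bias. We determine what one of the plainest biases, smoothness of the decoder, chooses. We study Wasserstein autoencoders with bi-Lipschitz decoders, priors supported on boxes, and a vanishing, rotation-invariant penalty on derivatives of order $s$. The true generator is assumed to be bi-Lipschitz and to be the sum of an arbitrary smooth map and a stationary Gaussian field with i.i.d. outputs and smoothness $\nu$.

Suppose that $1<\nu<s$ and that the spectrum satisfies a second-moment condition, as Matérn spectra do. We first prove that the error with which any model recovers the factors is at most a constant times its relative excess training loss, up to a term that vanishes in probability. Near-minimizers are therefore disentangled in the limit, even when there are only as many outputs as factors. We then compute the exact leading-order cost of each smooth entangled solution in the model class. Finally, we show that the conclusion reverses for $\nu>s$: with a uniform prior and a spectrum whose support has nonempty interior, near-minimizers almost surely remain entangled.

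## 1. Introduction

Suppose that observations are produced as $x=g(z)$, where $z\in\mathbb R^d$ collects the factors of variation and $g$ is an unknown nonlinear generator. A representation $r(x)$ is disentangled if each of its coordinates recovers one factor. Whenever a map $f$ preserves the law of $z$, the generators $g$ and $g\circ f$ produce the same data. Following Hyvärinen and Pajunen (1999), Locatello et al. (2020) used this to prove that disentanglement requires inductive biases on both the model and the data.

Their experiments left two questions open. The first is which biases suffice. The second is how to recognize a good model without labels, since none of the unsupervised scores they examined reliably predicted disentanglement.

Much of the later theory gives the generator a special structure, such as an orthogonal or sparse Jacobian, and imposes the same structure on the model. This does not tell us what a general-purpose regularizer does. The simplest such regularizer asks for the smoothest decoder that explains the data. It does not refer to coordinate axes, and there is no evident reason why $g$ should be smoother than every $g\circ f$.

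For a class of random generators, we show that the outcome depends on whether the penalty of the true generator is finite. If it is finite, an entangled reparametrization has a smaller penalty and is preferred. If the generator is rougher than the penalty allows, the penalty of the fitted decoder diverges as the regularization weight tends to zero. Under a balance condition on the spectrum, the true factors then minimize the leading term of the loss.

### 1.1 Our Contributions

All results concern a Wasserstein autoencoder with a penalty of order $s\ge2$ and weight $\lambda\to0$. The decoders and the generator are bi-Lipschitz, and the priors are supported on boxes. The generator is a smooth map plus a stationary Gaussian field with i.i.d. outputs and smoothness $\nu$.

- **The training loss bounds the disentanglement error.** For $1<\nu<s$ and a balanced spectrum, the mean squared error of every model is at most a constant times its relative excess loss, up to a vanishing term (Theorem 1). The result also holds for the empirical loss when $\lambda$ decreases slowly enough. The method needs only an upper bound $s$ on $\nu$ and does not use the kernel.
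- **We compute the cost of entanglement.** For $1<\nu<s$, the best loss near a smooth reparametrization $g\circ f$ is asymptotically $\kappa\lambda^{\nu/s}\mathcal E(f)$, with an explicit constant $\kappa$ and an explicit elastic energy $\mathcal E$ (Theorem 2).
- **The threshold is $\nu=s$.** For $\nu>s$, a uniform prior and a spectral support with nonempty interior, the same method almost surely has only entangled limits (Theorem 3).

We do not treat $\nu=s$ or $\nu\le1$, and we make no claim about reaching near-minimizers by gradient descent.

### 1.2 Roadmap

Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4, 5 and 6 each state one theorem and discuss its implications. Section 7 concludes. The proofs are in Appendices A–E, and Appendix F lists the limitations.

## 2. Other Related Work

Identifiability from a single distribution has been studied for local isometries (Horan et al., 2021), for orthogonal Jacobians and conformal maps (Gresele et al., 2021; Buchholz et al., 2022; Simon et al., 2026), and for sparse Jacobians (Zheng et al., 2022). Other results pair piecewise affine generators with mixture priors (Kivva et al., 2022; Wu, 2026), or analytic generators with sources whose densities have kinks (Manring and Huang, 2026). In these works the model class is chosen to exclude spurious solutions. Ours approximates an infinite-dimensional family of them arbitrarily well, and the loss has to choose.

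Rolinek et al. (2019) and Reizinger et al. (2022) trace the bias of variational autoencoders to Jacobian orthogonality. Peebles et al. (2020) penalize mixed second derivatives, which singles out the axes. Duan et al. (2020) select models heuristically by their agreement across seeds.

Buchholz and Schölkopf (2024) and Nelson et al. (2026) prove approximate recovery for nearly isometric generators, with an error governed by the distortion. Gaussian-process generators (Lawrence, 2005) become nearly isometric when the number of outputs is large (Whiteley et al., 2022; Buchholz and Schölkopf, 2024). In Theorem 1 the number of outputs is fixed, the distortion may be large, and the error tends to zero.

The idea that the fine structure of a random field reveals a deformation of its domain comes from spatial statistics (Guyon and Perrin, 2000; Anderes and Chatterjee, 2009). There the field is observed on a grid and the estimator is built for that purpose. We ask whether a standard objective uses this information without being designed to. The main difficulty is that the learned coordinates adapt to the field and can cancel part of its roughness.

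Our proof borrows the blow-up method for lower bounds (Fonseca and Müller, 1992) and the linearization of optimal transport (Ambrosio et al., 2019). It also uses the rigidity theorem of Friesecke et al. (2002).

## 3. Setting

Fix integers $m\ge d\ge2$ and $s\ge2$, and a constant $L>1$ that may be arbitrarily large.

### 3.1 Considered Method

A *prior* is a density $q$ on a box $\Omega_q=\prod_i[0,l_i]\subset\mathbb R^d$ such that:

- $1/L\le l_i\le L$ and $q\ge1/L$;
- $q$ and its derivatives up to order $s$ are bounded by $L$;
- $q$ has differential entropy zero.

The last condition fixes the unit of length. Without it, enlarging the latent space would lower the penalty. Let $\mathcal Q$ be any nonempty family of priors, for example all factorized priors, or only the uniform density on the unit cube.

A *model* is a pair $(q,h)$, where $q\in\mathcal Q$ and the decoder $h\in H^s(\Omega_q;\mathbb R^m)$ is $L$-bi-Lipschitz:
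$$L^{-1}|u-u'|\le|h(u)-h(u')|\le L|u-u'|.$$
Its loss on the data distribution $P$ is
$$
\mathcal L_\lambda(q,h)=W_2^2(P,h_\#q)+\lambda\,\mathbb E_{u\sim q}|\nabla^sh(u)|^2. \tag{1}
$$
Here $h_\#q$ is the law of $h(u)$, and $|\nabla^sh|^2=\sum_{i_1,\dots,i_s}|\partial_{i_1}\cdots\partial_{i_s}h|^2$ is invariant under rotations. The first term equals the least mean squared reconstruction error over stochastic encoders whose aggregated posterior is $q$ (Tolstikhin et al., 2018).

We write $\mathcal L_\lambda^*$ for the infimum of (1) over models. The representation $r(x)$ of a model is a measurable choice of minimizer of $u\mapsto|h(u)-x|$.

### 3.2 Considered Metric

We measure the recovery of the factors by
$$
\operatorname{err}(q,h)=\min_{S,b}\ \mathbb E\,|r(g(z))-Sz-b|^2,
$$
where $S$ ranges over signed permutation matrices and $b$ over $\mathbb R^d$.

### 3.3 Data

The factors have a density $p\in\mathcal Q$ on $\Omega=\Omega_p$, and $P=g_\#p$. The generator is
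$$g=g_0+G,$$
where $g_0:\Omega\to\mathbb R^m$ is smooth. The components of $G$ are i.i.d. centered stationary Gaussian fields on $\mathbb R^d$ with covariance $\int e^{i\xi\cdot(z-z')}\sigma(d\xi)$. In Theorems 1 and 2, $g_0$ may be random and may depend on $G$. We use two conditions on the spectral measure $\sigma$.

**(A) Smoothness $\nu$.** For some $c>0$ and some probability measure $\tau$ on the unit sphere,
$$t^{2\nu}\sigma\{\xi:|\xi|>t,\ \xi/|\xi|\in\cdot\,\}\to c\,\tau\quad\text{weakly as }t\to\infty.$$

**(B) Balance.** $\int\omega\omega^\top\tau(d\omega)=I/d$.

Both conditions hold for the Matérn kernel of smoothness $\nu$, where $\tau$ is uniform. They also hold for products and sums of identical one-dimensional Matérn kernels, where $\tau$ is concentrated on the axes.

Condition (B) is often just a choice of units. Put
$$
\Phi(B)=\int|B^\top\omega|^{2\nu}\,\tau(d\omega).
$$
Suppose that $\tau$ is invariant under sign changes of the coordinates and is not carried by a coordinate hyperplane. Replace $z$ by $\Lambda^{-1}z$, where $\Lambda$ minimizes $\Phi$ over positive diagonal matrices of determinant one. The new $\Phi$ is proportional to $B\mapsto\Phi(\Lambda B)$. Optimality of $\Lambda$ makes the diagonal second moments of the new $\tau$ equal, and symmetry makes the others zero. A common rescaling of all factors then sets the entropy to zero. The requirement $p\in\mathcal Q$ refers to these units.

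### 3.4 Inductive Biases

Let $\mathcal G$ be the event that $g$ is bi-Lipschitz with a constant smaller than $L$. All results are stated on $\mathcal G$. If $g_0$ is deterministic and has this property, then $\mathcal G$ has positive probability, which tends to one as the amplitude of $G$ decreases.

The bi-Lipschitz restriction leaves the ambiguity in place. The flow of any smooth vector field $v$ supported inside $\Omega$ with $\operatorname{div}(pv)=0$ preserves $p$. For short times it also keeps the generator $L$-bi-Lipschitz.

The symbol $o_P(1)$ denotes a term that does not depend on the model and that, on the stated event, tends to zero in probability as $\lambda\to0$.

## 4. Can the Training Loss Select a Disentangled Model?

Our main result bounds a supervised score by an unsupervised one. The proof is in Appendix D.

**Theorem 1.** *Assume (A) with $1<\nu<s$, and (B). Put*
$$\kappa=(m-d+1)\,c\,\frac{\pi\nu/s}{\sin(\pi\nu/s)}.$$
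*On the event $\mathcal G$, we have $\mathcal L^*_\lambda=(\kappa+o_P(1))\lambda^{\nu/s}$, and all models simultaneously satisfy*
$$
\operatorname{err}(q,h)\le C\left(\frac{\mathcal L_\lambda(q,h)}{\mathcal L_\lambda^*}-1\right)+o_P(1), \tag{2}
$$
*where $C$ depends only on $d$ and $L$. Both statements remain true if $P$ is replaced in (1) by the empirical measure of $n$ independent observations, provided that $\lambda=\lambda_n\to0$ and $\lambda_nn^{2/(d+4)}\to\infty$.*

The following informal picture explains the proof. Near a point, write $A=\nabla g$, and let $B$ be the Jacobian of the map from codes to factors. Consider a wave of high frequency $\xi$ in the generator.

A measure-preserving change of the encoder can cancel the components of the wave in the $(d-1)$-dimensional space $A\xi^\perp$. The other $m-d+1$ components bend the data manifold or change the density on it. The decoder must either reproduce them or pay a transport cost. In its own coordinates it sees the frequency $B^\top\xi$, so the best compromise costs
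$$\frac{\lambda|B^\top\xi|^{2s}}{1+\lambda|B^\top\xi|^{2s}}$$
per unit of variance.

Summing over frequencies gives $\kappa\lambda^{\nu/s}\Phi(B)$. The unknown Jacobian $A$ has dropped out, because only the dimension $m-d+1$ matters. Under (B), $\Phi$ is smallest at fixed volume when $B$ is orthogonal. Finally, an isometry between two boxes permutes their axes.

### 4.1 Implications

With $\lambda_n=n^{-1/(d+4)}$, near-minimizers of the empirical loss recover the factors consistently under the hypotheses of the theorem. This includes the square case $m=d$ of nonlinear independent component analysis. It also includes correlated factors on a box, if $\mathcal Q$ contains their density.

Inequality (2) gives a rule for choosing among runs with the same $\lambda$: keep the one with the lowest training loss. If any run is within a factor $1+\delta$ of the optimum, the chosen run has error at most $C\delta+o_P(1)$. The ratio of losses is the relevant quantity, since the losses of entangled models can also tend to zero.

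## 5. What Does an Entangled Solution Cost?

For a bi-Lipschitz map $f:\Omega_q\to\Omega$ with $f_\#q=p$, define
$$\mathcal E(f)=\mathbb E_{u\sim q}\,\Phi(\nabla f(u)).$$

**Theorem 2.** *Assume (A) with $1<\nu<s$. Let $q\in\mathcal Q$, and let $f:\Omega_q\to\Omega$ be a fixed smooth diffeomorphism with $f_\#q=p$. Let $t_\lambda\to0$ with $t_\lambda\ge\lambda^{1/(2s)}$. On the event that $g$ and $g\circ f$ are both bi-Lipschitz with constants smaller than $L$,*
$$
\inf\big\{\mathcal L_\lambda(q,h):(q,h)\text{ is a model},\ \|h-g\circ f\|_\infty\le t_\lambda\big\}=\big(\kappa\,\mathcal E(f)+o_P(1)\big)\lambda^{\nu/s}.
$$
*If (B) also holds, then*
$$
\mathcal E(f)\ge1+\frac\nu d\,\mathbb E_q\operatorname{dist}^2(\nabla f,O(d)). \tag{3}
$$

The proof is in Appendix D.

### 5.1 Implications

The generators $g\circ f$ all produce the same distribution, but their regularized losses differ by constant factors. These factors do not depend on $g_0$, on the amplitude of $G$, or on the order $s$.

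The theorem also shows that (B) cannot simply be dropped. Let $p$ be uniform on the unit cube and suppose that $\int\omega_1\omega_2\,d\tau\ne0$. Let $f_t$ be the flow of
$$(\partial_2\psi,-\partial_1\psi,0,\dots,0),\qquad\psi=z_1^2(1-z_1)^2z_2(1-z_2).$$
This flow preserves $p$, and
$$\frac{d}{dt}\mathcal E(f_t)\Big|_{t=0}=-\frac{2\nu}{15}\int\omega_1\omega_2\,d\tau\ne0.$$
Hence some $f_t$ has energy below $1$, whereas every symmetry of the cube has energy $1$.

## 6. What Happens When the Generator Is Smooth?

One might expect a penalty to work best when the truth has finite penalty. In our setting this is where it fails. The proof is in Appendix E.

**Theorem 3.** *Let $p$ be uniform on the unit cube, let $\mathcal Q=\{p\}$, and let $g_0$ be deterministic. Suppose that $\int|\xi|^{2s}d\sigma<\infty$ and that the support of $\sigma$ has nonempty interior. Almost surely on $\mathcal G$, the following holds.*

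*Let $\lambda_j\to0$, and let $(p,h_j)$ be models with $\mathcal L_{\lambda_j}(p,h_j)\le(1+o(1))\mathcal L^*_{\lambda_j}$ and representations $r_j$. Every subsequence of $r_j\circ g$ has a uniformly convergent subsequence, and every limit has a coordinate that depends on at least two factors. In particular, $\liminf_j\operatorname{err}(p,h_j)>0$.*

### 6.1 Implications

For bi-Lipschitz Matérn generators and the uniform prior, the same method succeeds when $1<\nu<s$ and fails when $\nu>s$. A Hessian penalty thus disentangles at $\nu=3/2$ but not at $\nu=5/2$, while a third-order penalty handles both. For the squared exponential kernel, the method fails for every $s$.

## 7. Conclusions

For the random generators of Section 3 with a balanced spectrum and $1<\nu<s$, a general-purpose smoothness penalty is a sufficient inductive bias. In that regime the training loss bounds the disentanglement error. For smoother generators the same penalty can select entangled solutions.

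Two directions seem most useful. One is to remove the bi-Lipschitz constraint, which requires handling decoders that fold or collapse parts of the latent space. The other is to find out whether weight decay in finite networks shows a similar threshold.

## Appendix A. Gaussian Preliminaries

In Appendices A–D we assume (A) with $1<\nu<s$. We put $\varepsilon=\lambda^{1/(2s)}$, so that $\lambda^{\nu/s}=\varepsilon^{2\nu}$. Constants $C$ never depend on $\varepsilon$ or on the model.

Let $\alpha_0=(\nu-1)/s$. Since $\sigma$ has moments of all orders below $2\nu$, Kolmogorov's criterion shows that the $C^{1,\alpha_0}$ norm of $G$ on a unit ball has finite mean.

**Rescaling.** The field $F(y)=\varepsilon^{-\nu}G(\varepsilon y)$ has spectral measure $\sigma_\varepsilon=\varepsilon^{-2\nu}\sigma(\cdot/\varepsilon)$. For all $t>0$,
$$
\sigma_\varepsilon\{|\xi|>t\}\le Ct^{-2\nu},\qquad\int_{|\xi|\le t}|\xi|^{2s}d\sigma_\varepsilon\le Ct^{2s-2\nu}. \tag{4}
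$$
By (A) and (4), the finite measures $\bar\sigma_\varepsilon=\min(1,|\xi|^{2s})\sigma_\varepsilon$ converge weakly to $\min(1,|\xi|^{2s})\sigma_0$. In polar coordinates, $\sigma_0=2\nu c\,t^{-2\nu-1}dt\,\tau(d\omega)$. With $w(\xi)=|\xi|^{2s}/(1+|\xi|^{2s})$, radial integration gives
$$
(m-d+1)\int w(B^\top\xi)\,d\sigma_0=\kappa\,\Phi(B). \tag{5}
$$

**Parameters.** Let $\Theta$ be the compact set of pairs $\theta=(A,B)\in\mathbb R^{m\times d}\times\mathbb R^{d\times d}$ with all singular values in $[1/(2L^2),2L^2]$. Write
$$A^+=(A^\top A)^{-1}A^\top,\qquad\xi_A=(A^+)^\top\xi,\qquad\nabla_B=B^\top\nabla,\qquad\Delta_B=\nabla_B\cdot\nabla_B.$$
The matrix
$$\Pi(\xi)=I-AA^++\xi_A\xi_A^\top/|\xi_A|^2$$
is the orthogonal projector with kernel $A\xi^\perp$. Its trace is $m-d+1$.

**Multipliers.** For a smooth matrix-valued Fourier multiplier $\mu$ with $\mu(-\xi)=\overline{\mu(\xi)}$, we write $\mu F$ for the filtered field. We call $\mu$ *tame* if $|\mu|\le C\min(1,|\xi|^s)$, and *band-limited* if it has compact support in $\mathbb R^d\setminus\{0\}$. Families $\mu_\theta$ are smooth near $\Theta$, and these properties are required uniformly in $\theta$ for each $\theta$-derivative.

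For $T>4$, fix a smooth, even, nonnegative partition of unity $1=\beta_-+\beta+\beta_+$. We choose $\beta_-$ supported in $\{|\xi|\le2/T\}$, $\beta_+$ supported in $\{|\xi|\ge T\}$, and $\beta$ band-limited.

**Lemma 4.** *(a) Let $\mu_\theta$ be band-limited. For each derivative of $\mu_\theta F(y)$ in $(y,\theta)$, the supremum over $\theta\in\Theta$ and $y$ in a unit ball has all moments bounded uniformly in $\varepsilon$. The supremum over $\theta\in\Theta$ and $y\in\Omega/\varepsilon$ is $O_P(\varepsilon^{-\iota})$ for every $\iota>0$.*

*(b) Let $\mu_\theta,\mu'_\theta$ be tame, and let $\chi$ be bounded with compact support. Then*
$$
\lim_{R\to\infty}\limsup_{\varepsilon\to0}\ \mathbb E\sup_{\theta\in\Theta}\left|R^{-d}\!\int\chi(y/R)\,\mu_\theta F\cdot\mu_\theta'F\,dy-\int\chi\int\operatorname{tr}(\mu_\theta^*\mu_\theta')\,d\sigma_0\right|=0.
$$

*Proof.* (a) Every derivative is a stationary Gaussian field with bounded variance, so Sobolev embedding in $(y,\theta)$ gives the first claim. For the second, take a union bound over $O(\varepsilon^{-d})$ unit balls and use a moment of order greater than $d/\iota$.

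(b) The mean of the spatial average is the stated expression with $\sigma_\varepsilon$ in place of $\sigma_0$. It converges uniformly in $\theta$ by equicontinuity. By Isserlis' formula, the variance is at most
$$C\iint|\hat\chi(R(\xi+\xi'))|^2\,d\bar\sigma_\varepsilon(\xi)\,d\bar\sigma_\varepsilon(\xi').$$
This vanishes in the double limit, because $\hat\chi$ is continuous and vanishes at infinity, and $\sigma_0$ has no atoms. The same bound holds for every $\theta$-derivative. Sobolev embedding in $\theta$ gives the supremum. ∎

## Appendix B. The Upper Bound

**Proposition 5.** *Under the hypotheses of Theorem 2, the infimum in that theorem is at most $(\kappa\mathcal E(f)+o_P(1))\varepsilon^{2\nu}$.*

*Proof.* **The fields.** Fix $T$ and abbreviate $w=w(B^\top\xi)$. Define the band-limited fields
$$
H_\theta=\beta(1-w)\Pi F,\qquad X_\theta=\beta w\Pi F,\qquad v_\theta=-\beta A^+(I-\Pi)F.
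$$
Since $I-\Pi$ has range $A\xi^\perp$,
$$
\beta F+Av_\theta-H_\theta=X_\theta,\qquad\operatorname{div}v_\theta=0. \tag{6}
$$
Thus $v_\theta=\operatorname{div}\Xi_\theta$ for the antisymmetric band-limited field $(\Xi_\theta)_{ij}=\Delta^{-1}(\partial_jv_{\theta,i}-\partial_iv_{\theta,j})$.

Put $g_-(z)=g_0(z)+\varepsilon^\nu(\beta_-F)(z/\varepsilon)$. The second summand is the convolution of $G$ with an even Schwartz kernel of unit mass at scale $\varepsilon$. The Hölder bound on $G$ therefore gives, on $\Omega$,
$$
\|g-g_-\|_\infty+\varepsilon\|\nabla(g-g_-)\|_\infty+\sum_{k=2}^{s+1}\varepsilon^k\|\nabla^kg_-\|_\infty=O_P(\varepsilon^{1+\alpha_0}). \tag{7}
$$
Let $\theta(z)=(\nabla g_-(z),\nabla f(f^{-1}(z)))$. On the event in Theorem 2, and outside an event of vanishing probability, $\theta(z)$ lies in a fixed compact subset of the interior of $\Theta$. Moreover, $\varepsilon^k\|\nabla^k\theta\|_\infty=O_P(\varepsilon^{\alpha_0})$ for $1\le k\le s$.

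**The model and the coupling.** Fix a smooth cutoff $0\le\zeta\le1$ supported in the interior of $\Omega$. Define
$$
h_0(z)=g_-(z)+\varepsilon^\nu H_{\theta(z)}(z/\varepsilon),\qquad h=h_0\circ f,\qquad v=\frac{\varepsilon^{\nu+1}}{p}\operatorname{div}\big(p\,\zeta\,\Xi_{\theta(z)}(z/\varepsilon)\big).
$$
We apply Lemma 4(a) with a sufficiently small $\iota$. Together with (7), it gives $\|h-g\circ f\|_\infty=o_P(\varepsilon)$ and $\|\nabla(h-g\circ f)\|_\infty=o_P(1)$. Since $\Omega_q$ is convex, $(q,h)$ is an admissible competitor outside an event of vanishing probability.

Antisymmetry gives $\operatorname{div}(pv)=0$, so the time-one flow $\varphi$ of $v$ preserves $p$. For $z\sim p$, the pair $(g(\varphi(z)),h_0(z))$ therefore couples $P$ and $h_\#q$.

Uniformly on $\Omega$, we have $v=\varepsilon^\nu\zeta v_\theta+o_P(\varepsilon^\nu)$ and $\nabla v=O_P(\varepsilon^{\nu-1-\iota})$. Here and below, fields are evaluated at $y=z/\varepsilon$ and $\theta=\theta(z)$. Hence $\varphi(z)=z+v(z)+o_P(\varepsilon^\nu)$. Expanding $g\in C^{1,\alpha_0}$ and using (6) and (7),
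$$
\varepsilon^{-\nu}\big(g\circ\varphi-h_0\big)=X_\theta+\beta_+F-(1-\zeta)Av_\theta+o_P(1). \tag{8}
$$
The chain rule gives, in $L^2$,
$$
\varepsilon^{s-\nu}(\nabla^sh)\circ f^{-1}=\nabla_B^sH_\theta+\nabla_B^s\beta_-F+o_P(1), \tag{9}
$$
where $\nabla_B$ acts on $y$ only. Indeed, terms that differentiate $\theta(z)$ are $O_P(\varepsilon^{\alpha_0-\iota})$. Terms that differentiate $\nabla f$ involve $\varepsilon^{s-\nu}\nabla^kh_0$ with $k<s$. These vanish by interpolation between $\|h_0\|_2=O_P(1)$ and $\|\nabla^sh_0\|_2=O_P(\varepsilon^{\nu-s})$.

**The cost.** Cover $\Omega$ by disjoint cubes of side $R\varepsilon$, and freeze $\theta(z)$ and $p(z)$ on each cube. This changes $\int p\,(|X_\theta|^2+|\nabla_B^sH_\theta|^2)$ by $o_P(1)$. We have $w^2+(1-w)^2|B^\top\xi|^{2s}=w$. Apply Lemma 4(b) on each cube, use (5), and let $R\to\infty$ after $\varepsilon\to0$. This gives
$$
\int p\,\big(|X_\theta|^2+|\nabla_B^sH_\theta|^2\big)\le\kappa\,\mathcal E(f)+o_P(1).
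$$
By (4) and Lemma 4(a), the other explicit terms in (8) and (9) have expected squared $L^2$ norm at most
$$C(T^{-2\nu}+T^{2\nu-2s})+C_T\int p(1-\zeta)^2.$$
Apply the triangle and Markov inequalities. Then let $\zeta\uparrow1$, and finally $T\to\infty$. ∎

## Appendix C. The Lower Bound

The lower bound must hold for decoders and couplings that depend arbitrarily on $G$. We obtain it by testing the coupling against local potentials. Let $\mathbb B_R$ be the centered ball of radius $R$, and put
$$
J=(d+2)(s-1),\qquad K=(J+1)s,\qquad\eta=\varepsilon^{\nu-1},\qquad a=\eta^{1/J}.
$$
Note that $\varepsilon^{\alpha_0}=o(a)$ and $\varepsilon^s\le a\eta$.

A *test pair* for $\theta=(A,B)$ consists of smooth maps $V:\mathbb R^d\to\mathbb R^m$ and $\psi:\mathbb R^d\to\mathbb R$ supported in $\mathbb B_R$. With $W=(-\Delta_B)^sV$, we require that $A^\top W=\nabla\psi$. We also require that $W$ and $\psi$ be orthogonal to all polynomials of degree at most $K$. The *value* of the pair on a map $\phi$ is
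$$
\mathcal V(\phi)=\frac1{|\mathbb B_R|}\int\big(2W\cdot\phi-|W|^2-|\nabla_B^sV|^2\big)\,dy.
$$

**Lemma 6.** *For each $\delta>0$ there are $R\ge1$ and random test pairs $(V_\theta,\psi_\theta)$, $\theta\in\Theta$, with the following properties. For every $k$, the expectation $\mathbb E\sup_\theta\|(V_\theta,\psi_\theta)\|_{C^k}$ is bounded in $\varepsilon$. Moreover,*
$$\limsup_{\varepsilon\to0}\ \mathbb E\sup_\theta\big(\kappa\Phi(B)-\mathcal V_\theta(F)\big)_+\le\delta.$$

*Proof.* Let $\mathcal D$ be the symmetric differential operator with polynomial symbol $|B^\top\xi|^{2K}|\xi_A|^2\Pi(\xi)$. It factors as $\mathcal D=(-\Delta_B)^s\mathcal D_0$. Take a smooth $0\le\chi\le1$ supported in $\mathbb B_1$, put $\chi_R=\chi(\cdot/R)$, and define
$$
\Gamma=\frac{\beta\,w(B^\top\xi)}{|B^\top\xi|^{2K}|\xi_A|^2}F,\qquad V=\mathcal D_0(\chi_R\Gamma),\qquad\psi=-(-\Delta_B)^K\operatorname{div}(A^+\chi_R\Gamma).
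$$
Then $W=\mathcal D(\chi_R\Gamma)$. The identity $|\xi_A|^2A^\top\Pi=\xi\xi^\top A^+$ gives $A^\top W=\nabla\psi$. Integration by parts gives the moment conditions, and Lemma 4(a) gives the norm bounds.

To compute the value, write
$$\int W\cdot F=\int W\cdot(1-\beta_-)F+\int\chi_R\,\Gamma\cdot\mathcal D\beta_-F.$$
Expand $W$ and $\nabla_B^sV$ by Leibniz' rule. Terms in which a derivative falls on $\chi_R$ contribute $O(1/R)$ to the expected supremum over $\theta$. The remaining terms are averages of products of tame fields. By Lemma 4(b), $\mathcal V_\theta(F)$ converges, in the sense of that lemma, to
$$(m-d+1)\int(2\bar\chi_1\beta-\bar\chi_2\beta^2)\,w(B^\top\xi)\,d\sigma_0.$$
Here $\bar\chi_j$ is the mean of $\chi^j$ on $\mathbb B_1$, and we used $w^2(1+|B^\top\xi|^{-2s})=w$. As $\chi\uparrow1$ and $T\to\infty$, this tends to $\kappa\Phi(B)$ uniformly on $\Theta$, by (5). ∎

For a model $(q,h)$, let $\gamma$ be a coupling of $p$ and $q$ that minimizes $\int|g(z)-h(u)|^2d\gamma$. Then $\mathcal L_\lambda(q,h)=\int\ell\,d\gamma$, where
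$$\ell(z,u)=|g(z)-h(u)|^2+\lambda|\nabla^sh(u)|^2.$$
Put $R'=10L^6R$. We call $(z_0,u_0)$ *$M$-regular* if $h$ is differentiable at $u_0$ and the following hold.

- **(R1)** The balls of radius $R'\varepsilon$ around $z_0$ and $u_0$ lie in $\Omega$ and $\Omega_q$, respectively.
- **(R2)** The set $\mathcal N=\{(z,u):|z-z_0|\le R'\varepsilon\text{ or }|u-u_0|\le R'\varepsilon\}$ satisfies $\int_{\mathcal N}\ell\,d\gamma\le M\varepsilon^{d+2\nu}$.
- **(R3)** For $|y|\le R'$, both $|g(z_0+\varepsilon y)-g(z_0)-\varepsilon\nabla g(z_0)y|$ and $|h(u_0+\varepsilon y)-g(z_0)-\varepsilon\nabla h(u_0)y|$ are at most $\varepsilon a$.
- **(R4)** The map $\varepsilon^{-\nu}g(z_0+\varepsilon\,\cdot)$ is within distance $M$, in $L^2(\mathbb B_{R'})$, of a polynomial of degree less than $s$.

The next lemma is deterministic.

**Lemma 7.** *Let $g$ be $C^1$ and $L$-bi-Lipschitz, and let $(z_0,u_0)$ be $M$-regular. Put $A=\nabla g(z_0)$ and $B=A^+\nabla h(u_0)$. For small $\varepsilon$, we have $(A,B)\in\Theta$, and every test pair for $(A,B)$ with $C^{2s+J+1}$ norm at most $M$ satisfies*
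$$
\frac{\varepsilon^{-d-2\nu}}{p(z_0)|\mathbb B_R|}\int_{|z-z_0|\le R\varepsilon}\ell\,d\gamma\ \ge\ \mathcal V\big(\varepsilon^{-\nu}g(z_0+\varepsilon\,\cdot)\big)-Ca. \tag{10}
$$
*The constant and the threshold for $\varepsilon$ depend only on $M,R,L,d,m,s,\nu$.*

*Proof.* Put $\tilde\gamma=\varepsilon^{-d}\gamma$, $e=\varepsilon^{-\nu}(g(z)-h(u))$ and $k=\varepsilon^{s-\nu}\nabla^sh(u)$. Then $\ell=\varepsilon^{2\nu}(|e|^2+|k|^2)$, and
$$
\int_{\mathcal N}(1+|e|^2+|k|^2)\,d\tilde\gamma\le C. \tag{11}
$$
The bi-Lipschitz bounds and (R3) have the following consequence.

> $(*)$ If $\eta|e|\le1$ and one of $g(z),h(u)$ is within $(LR+1)\varepsilon$ of $g(z_0)$, then $|z-z_0|$ and $|u-u_0|$ are at most $4L^2R\varepsilon$.

**Step 1: the decoder is nearly tangent to the data.** For pairs with $|u-u_0|\le\varepsilon$,
$$\big|(I-AA^+)\nabla h(u_0)(u-u_0)/\varepsilon\big|\le C(a+\eta|e|).$$
This follows from $(*)$ and (R3) when $\eta|e|\le1$, and it is trivial otherwise. Integrating, and using $q\ge1/L$ and (11), gives $\nabla h(u_0)=AB+O(a)$. In particular $(A,B)\in\Theta$, and $B$ has operator norm at most $L^2$.

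Introduce the coordinates $y=(z-z_0)/\varepsilon$ and $y'=B(u-u_0)/\varepsilon$, and put
$$\tilde g(y)=\frac{g(z)-g(z_0)}\varepsilon,\qquad\tilde h(y')=\frac{h(u)-g(z_0)}\varepsilon.$$
Then $\tilde g(y)-\tilde h(y')=\eta e$ and $\nabla_B^s\tilde h=\eta k$. The marginals of $\tilde\gamma$ have densities
$$\tilde p(y)=p(z_0+\varepsilon y),\qquad\tilde q(y')=q(u_0+\varepsilon B^{-1}y')/|\det B|.$$

On $\mathbb B=\mathbb B_{5L^4R}$, both $\tilde g$ and $\tilde h$ are uniformly within $Ca$ of the linear map $A$. Each is also within $C\eta$ in $L^2(\mathbb B)$ of a polynomial of degree less than $s$. For $\tilde g$ this is (R4). For $\tilde h$ it follows from (11) and Poincaré's inequality.

**Step 2: a potential.** Decompose $x\in\mathbb R^m$ as $x=Ay+x^\perp$ with $A^\top x^\perp=0$. Define
$$\Psi(x)=\zeta(x^\perp)\big(\psi(y)+W(y)\cdot x^\perp\big),$$
where $\zeta$ is a fixed smooth cutoff, equal to $1$ near $0$ and supported in the unit ball. Since $A^\top W=\nabla\psi$, we have $\nabla\Psi(Ay)=W(y)$. The $C^{J+1}$ norm of $\Psi$ is bounded. Its support lies in the ball of radius $LR+1$, so $\Psi\circ\tilde g$ and $\Psi\circ\tilde h$ vanish outside $\mathbb B$.

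We claim that, for $(\phi,\varrho)=(\tilde g,\tilde p)$ and for $(\phi,\varrho)=(\tilde h,\tilde q)$,
$$
\int\Psi(\phi)\,\varrho=\varrho(0)\int W\cdot\phi+O(a\eta). \tag{12}
$$
Let $Y$ be the polynomial that approximates $\phi$. By equivalence of norms on polynomials, $Y(y)=Ay+aY_1(y)$, where $Y_1$ has bounded coefficients.

In $\int_{\mathbb B}\Psi(Y)\varrho$, replace $\varrho$ by its Taylor polynomial of degree $s-1$, at a cost of $O(\varepsilon^s)$. Then expand $\Psi(Ay+aY_1)$ to order $J$ in $a$, at a cost of $O(a^{J+1})=O(a\eta)$. Each resulting term is the integral of a derivative of $\psi$ or $W$ against a polynomial of degree at most $(J+1)(s-1)\le K$. All these terms vanish.

Finally,
$$
\int_{\mathbb B}\big(\Psi(\phi)-\Psi(Y)\big)\varrho=\int_{\mathbb B}\nabla\Psi(Y)\cdot(\phi-Y)\varrho+O(\eta^2)=\varrho(0)\int W\cdot(\phi-Y)+O(a\eta),
$$
and $\int W\cdot Y=0$. This proves (12).

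**Step 3: testing the coupling.** The difference $\Psi(\tilde g(y))-\Psi(\tilde h(y'))$ vanishes outside $\mathcal N$. On $\mathcal N$ it equals
$$\eta\,W(y)\cdot e+O(a\eta|e|+\eta^2|e|^2),$$
because $\nabla\Psi(\tilde g(y))=W(y)+O(a)$ for every $y$. Integrate against $\tilde\gamma$, apply (11) and (12), and divide by $\eta$. After integrating $\int W\cdot\tilde h$ by parts, we obtain
$$
p(z_0)\int W\cdot\frac{\tilde g}\eta=\int W(y)\cdot e\,d\tilde\gamma+\int\nabla_B^sV(y')\cdot k\,d\tilde\gamma+O(a). \tag{13}
$$
Here we also used $\tilde q=\tilde q(0)+O(\varepsilon)$ on $\mathbb B$.

Suppose that $\eta|e|\le1$ and that $y$ or $y'$ lies in $\mathbb B_R$. By $(*)$ both lie in $\mathbb B$, so $|y-y'|\le C(a+\eta|e|)$. In all cases, therefore,
$$|\nabla_B^sV(y)-\nabla_B^sV(y')|\le C(a+\eta|e|)\mathbf 1_{\mathcal N}.$$
By (11), we may replace $y'$ by $y$ in (13) at a cost of $O(a)$. Now integrate the inequality
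$$
2W(y)\cdot e+2\nabla_B^sV(y)\cdot k\le|W(y)|^2+|\nabla_B^sV(y)|^2+(|e|^2+|k|^2)\mathbf 1_{|y|\le R}
$$
against $\tilde\gamma$. Since $\tilde p=p(z_0)+O(\varepsilon)$ on $\mathbb B$, this gives (10). ∎

We now average (10) over the coupling. Define
$$\widehat{\mathcal E}(q,h)=\int\Phi\big(\nabla g(z)^+\nabla h(u)\big)\,d\gamma.$$

**Proposition 8.** *Fix $C_0$. On $\mathcal G$, all models with $\mathcal L_\lambda\le C_0\varepsilon^{2\nu}$ satisfy*
$$\varepsilon^{-2\nu}\mathcal L_\lambda(q,h)\ge\kappa\,\widehat{\mathcal E}(q,h)-o_P(1).$$

*Proof.* Fix $\delta>0$. For each $z_0\in\Omega$, apply Lemma 6 with accuracy $\delta^2$ to the translate $F(z_0/\varepsilon+\cdot)$. Let $D(z_0)$ be the resulting deficit $\sup_\theta(\kappa\Phi-\mathcal V_\theta)_+$.

Let $N(z_0)$ be the sum of $\sup_\theta\|(V_\theta,\psi_\theta)\|_{C^{2s+J+1}}$ and the $L^2(\mathbb B_{R'})$ distance of this translate from the polynomials of degree less than $s$. By Poincaré's inequality, that distance is bounded by a constant times the local $L^2$ norms of $(1-\beta_-)F$ and $\nabla^s\beta_-F$. Hence $\mathbb EN(z_0)\le C$.

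By Markov's inequality, there is $M_0$ such that, for small $\varepsilon$, with probability at least $1-3\delta$,
$$\int Dp\le\delta,\qquad\int Np+\|G\|_{C^{1,\alpha_0}(\Omega)}+\|g_0\|_{C^s(\Omega)}\le M_0.$$
This event does not involve the model. On its intersection with $\mathcal G$, take any model as in the statement and draw $(z_0,u_0)$ from $\gamma$.

Condition (R1) fails with probability $O(\varepsilon)$. By Fubini's theorem and Markov's inequality, (R2), (R4) and the bound $N(z_0)\le M$ fail with probability at most $C/M$. The part of (R3) that concerns $g$ holds for small $\varepsilon$, since $\varepsilon^{\alpha_0}=o(a)$.

For the other part of (R3), the event $|g(z_0)-h(u_0)|>\varepsilon a/2$ has probability $O(\eta^2/a^2)$. It remains to control
$$\rho(y)=\varepsilon^{-1}\big(h(u_0+\varepsilon y)-h(u_0)\big)-\nabla h(u_0)y.$$
Interpolation between $\|\nabla h\|_2\le C$ and $\|\nabla^sh\|_2\le C\varepsilon^{\nu-s}$ gives
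$$\varepsilon^2\|\nabla^2h\|_2^2\le C\eta^{2/(s-1)}=Ca^{2d+4}.$$
By Taylor's formula, the $\gamma$-expectation of $\int_{\mathbb B_{R'}}|\rho|^2$ on (R1) is then at most $Ca^{2d+4}$. Since $\rho$ is $2L$-Lipschitz, $\sup_{\mathbb B_{R'}}|\rho|>a/2$ forces this integral to be at least $a^{d+2}/C$. That event has probability $O(a^{d+2})$.

Thus Lemma 7 applies outside a set of $\gamma$-measure $C/M+o(1)$. By the moment conditions, $g_0$ contributes $O(\varepsilon^{s-\nu})$ to the value in (10). Integrate (10) over the pairs to which the lemma applies. By Fubini's theorem, the left side integrates to at most $\varepsilon^{-2\nu}\mathcal L_\lambda$. Since $\Phi(B)\le L^{4\nu}$,
$$\varepsilon^{-2\nu}\mathcal L_\lambda\ge\kappa\,\widehat{\mathcal E}-\delta-C/M-o(1).$$
Choose $M$ with $C/M\le\delta$. As $\delta$ was arbitrary, the claim follows. ∎

## Appendix D. Proofs of Theorems 1 and 2

**Lemma 9.** *Let $g$ be a fixed $C^1$, $L$-bi-Lipschitz map. Let $(q_j,h_j)$ be models with $W_2(P,h_{j\#}q_j)\to0$. Along a subsequence, the boxes converge, and*
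$$q_j\to q,\qquad h_j\to g\circ f,\qquad r_j\circ g\to f^{-1}$$
*uniformly. Here $q$ has entropy zero, and $f:\Omega_q\to\Omega$ is an $L^2$-bi-Lipschitz bijection with $f_\#q=p$. Along this subsequence, $\liminf\widehat{\mathcal E}(q_j,h_j)\ge\mathcal E(f)$.*

*Proof.* Pass to convergent boxes, and identify them with their limit by diagonal maps that tend to the identity. By the Arzelà–Ascoli theorem, $q_j\to q$ and $h_j\to h$ uniformly along a subsequence. The entropy passes to the limit, and $h_\#q=P$.

The supports of $h_\#q$ and $P$ agree, so $f=g^{-1}\circ h$ is defined and has the stated properties. Since $|h_j(r_j(g(z)))-g(z)|\to0$ uniformly and $h$ is bi-Lipschitz, $r_j\circ g\to f^{-1}$.

Under the optimal couplings, $z-f(u)\to0$ in mean square. Hence
$$\widehat{\mathcal E}(q_j,h_j)=\mathbb E_q\Phi\big((\nabla g\circ f)^+\nabla h_j\big)+o(1).$$
The argument of $\Phi$ converges weakly in $L^2$ to $\nabla f$, and $\Phi$ is convex. ∎

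We use the following result of Friesecke et al. (2002, Theorem 3.1). On a bounded connected Lipschitz domain, every $f\in H^1$ with values in $\mathbb R^d$ admits $O\in SO(d)$ such that
$$\|\nabla f-O\|_2\le C\|\operatorname{dist}(\nabla f,SO(d))\|_2.$$
The constant is uniform over uniformly bi-Lipschitz equivalent domains (Friesecke et al., 2006), and hence over our boxes.

**Lemma 10.** *Assume (B), and let $(q,f)$ be as in the conclusion of Lemma 9. Then (3) holds, and*
$$\min_{S,b}\mathbb E_p|f^{-1}(z)-Sz-b|^2\le C(d,L)\,(\mathcal E(f)-1).$$

*Proof.* Let $t_i$ be the singular values of an invertible matrix $B$. By Jensen's inequality, (B), and $t^2-1\ge2\log t+(t-1)^2$,
$$
\Phi(B)\ge\Big(\frac1d\sum_it_i^2\Big)^\nu\ge1+\frac\nu d\sum_i(t_i^2-1)\ge1+\frac{2\nu}d\log|\det B|+\frac\nu d\operatorname{dist}^2(B,O(d)).
$$
We have $q=(p\circ f)|\det\nabla f|$, and both entropies vanish. Hence $\mathbb E_q\log|\det\nabla f|=0$, which proves (3). This part holds for any bi-Lipschitz $f$ with $f_\#q=p$.

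Put $\delta^2=\mathcal E(f)-1$. Since $f$ is a bi-Lipschitz homeomorphism, $\det\nabla f$ has constant sign almost everywhere. Rigidity and Poincaré's inequality give an orthogonal matrix $O$ and a vector $b$ with $\|f-Ou-b\|_{H^1}\le C\delta$. The map $f$ sends boundary to boundary, so the trace theorem gives
$$\int_{\partial\Omega_q}\operatorname{dist}^2(Ou+b,\partial\Omega)\le C\delta^2.$$

Consider a face of $\Omega_q$ normal to the $j$th axis. Among the $2d$ hyperplanes that bound $\Omega$, some hyperplane $\{z_i=c_i\}$ is nearest to $Ou+b$ on at least a fraction $1/(2d)$ of this face. On that part, the affine function $(Ou+b)_i-c_i$ has $L^2$ norm at most $C\delta$.

On a face, an affine function is smaller in absolute value than $t$ times the length of its gradient only on a slab of measure at most $Ct$. Its gradient along the face is therefore at most $C\delta$. This means that $|O_{ik}|\le C\delta$ for $k\ne j$, so column $j$ of $O$ is within $C\delta$ of a signed coordinate vector.

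It follows that $O$ is within $C\delta$ of a signed permutation $S$. Finally,
$$\mathbb E_p|f^{-1}(z)-S^{-1}(z-b)|^2=\mathbb E_q|f(u)-Su-b|^2\le C\delta^2.\qquad∎$$

*Proof of Theorem 1.* Proposition 5, with $f$ equal to the identity, gives $\mathcal L_\lambda^*\le(\kappa+o_P(1))\varepsilon^{2\nu}$.

For each fixed $g$ in $\mathcal G$, the models with $\mathcal L_\lambda\le3\kappa\varepsilon^{2\nu}$ satisfy
$$\operatorname{err}\le C(\widehat{\mathcal E}-1)+o(1)$$
uniformly. Otherwise, a sequence of counterexamples would contradict Lemmas 9 and 10. By Proposition 8, these models satisfy
$$0\le\operatorname{err}\le C\left(\frac{\mathcal L_\lambda}{\kappa\varepsilon^{2\nu}}-1\right)+o_P(1).$$
This proves the matching lower bound on $\mathcal L_\lambda^*$, and then (2) for these models.

Outside an event of vanishing probability, all other models have $\mathcal L_\lambda\ge2\mathcal L_\lambda^*$. For them (2) follows from $\operatorname{err}\le4dL^2$, after enlarging $C$.

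For the empirical version, let $p_n$ and $P_n$ be the empirical measures of the factors and of the observations. Theorem 1 of Fournier and Guillin (2015) implies $\mathbb EW_2^2(p_n,p)\le Cn^{-2/(d+4)}$. On $\mathcal G$,
$$W_2(P_n,P)\le L\,W_2(p_n,p)=o_P(\lambda^{1/2})=o_P(\varepsilon^\nu).$$
By the triangle inequality, replacing $P$ by $P_n$ changes the square root of every loss by at most $W_2(P_n,P)$. Both conclusions are preserved. ∎

*Proof of Theorem 2.* Proposition 5 gives the upper bound. We may therefore restrict attention to models with $\mathcal L_\lambda\le(\kappa\mathcal E(f)+1)\varepsilon^{2\nu}$. Any sequence of competitors has decoders that converge to $g\circ f$, so Lemma 9 gives $\widehat{\mathcal E}\ge\mathcal E(f)-o(1)$ uniformly over them. Proposition 8 then gives the lower bound. Inequality (3) was shown in the proof of Lemma 10. ∎

## Appendix E. Proof of Theorem 3

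The moment assumption implies that $g\in H^s(\Omega)\cap C^1(\Omega)$ almost surely. Fix a nonzero smooth divergence-free field $v$ supported inside the cube, with flow $\varphi_t$. Define
$$Q(h)=\frac d{dt}\Big|_{t=0}\|\nabla^s(h\circ\varphi_t)\|_2^2.$$
By the chain rule and a change of variables, the squared norm is a quadratic form in the derivatives of $h$ up to order $s$, with coefficients that are smooth in $t$. Thus $Q$ is a continuous quadratic form on $H^s$.

**The form is nonzero.** Since $v$ is nonzero and has compact support, $\omega^\top\nabla v\,\omega\ne0$ on some ball, for some unit vector $\omega$. Take a smooth $\chi\ne0$ supported in that ball and a unit vector $e_1\in\mathbb R^m$. As $j\to\infty$,
$$j^{-2s}Q\big(\chi\cos(j\omega\cdot z)e_1\big)\to s\int\chi^2\,\omega^\top\nabla v\,\omega\ne0.$$

**It is almost surely nonzero at $g$.** The Cameron–Martin space of $G$ is dense in $H^s(\Omega)$. Indeed, a functional that annihilates it is a compactly supported distribution whose Fourier transform vanishes on the support of $\sigma$. That transform is entire and vanishes on an open set, so it is zero.

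Choose $k$ of unit Cameron–Martin norm with $Q(k)\ne0$. Write $G=Nk+G'$, where $N$ is standard normal and independent of $G'$. Given $G'$, the value $Q(g)$ is a polynomial of degree two in $N$. Hence $Q(g)\ne0$ almost surely.

**Near-minimizers avoid the true factors.** On $\mathcal G$, choose a small $t$ of the appropriate sign so that $g\circ\varphi_t$ is $L$-bi-Lipschitz and $\|\nabla^s(g\circ\varphi_t)\|_2<\|\nabla^sg\|_2$. This decoder fits $P$ exactly. The near-minimizers therefore satisfy
$$W_2(P,h_{j\#}p)\to0,\qquad\limsup_j\|\nabla^sh_j\|_2<\|\nabla^sg\|_2.$$
The compactness part of Lemma 9 does not use (A). It gives subsequential limits $h_j\to g\circ f$ and $r_j\circ g\to f^{-1}$. By weak lower semicontinuity, $\|\nabla^s(g\circ f)\|_2<\|\nabla^sg\|_2$.

Suppose that every coordinate of $f^{-1}$ depended on a single factor. By bijectivity, these factors would be distinct. Each coordinate would then be a measure-preserving homeomorphism of $[0,1]$, hence the identity or the reflection. So $f$ would be a symmetry of the cube, which leaves the penalty unchanged. This is a contradiction. ∎

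## Appendix F. Limitations of Our Study

The results concern global near-minimizers in the limit $\lambda\to0$, and we give no rate for the $o_P(1)$ terms. The latent dimension is known, the observations are noiseless, and the bi-Lipschitz constraint is imposed on the decoder.

The positive results rest on a real assumption about the data. The fine structure of the generator must be statistically homogeneous in the true factors and i.i.d. across outputs. We do not claim that image benchmarks satisfy this assumption.

Theorem 3 is proved for a fixed uniform prior and the population loss. It shows that the limiting error is positive, without quantifying it. The cases $\nu=s$ and $\nu\le1$ remain open.
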